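\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\name}{\textsf{HardNet++}}
\newcommand{\relu}{\operatorname{ReLU}}

\title{\LARGE \bf
HardNet++ Without Eigenvalues: An Elementary Convergence Proof
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
A neural network that relies on an iterative layer for feasibility needs a bound on the violation left after each iteration. For the damped linearization layer \name, Goertzen, Alim, Min, and Azizan obtained an explicit exponential bound under smoothness, Lipschitz, and Polyak--\L ojasiewicz conditions. Their argument diagonalizes the Gram matrix of the constraint Jacobian and estimates a rational function of each eigenvalue. We prove the same theorem, with the same hypotheses, damping range, and constant, without any spectral theory. We write the gradient in terms of the step and split the squared step length into two nonnegative numbers. The descent estimate then follows from expanding one square, and the two numbers account for the two terms in the rate. Finally, we check the estimate on an example where it is attained.
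\end{abstract}

\section{INTRODUCTION}\label{sec:intro}
When a neural network stands in for a simulator or an optimization solver, its predictions are usable only if they respect the constraints of the original problem. One remedy is to pass each prediction through a correction layer. HardNet~\cite{hardnet} does this in closed form for affine constraints. Nonlinear constraints usually call for repeated corrections, such as the gradient steps of DC3~\cite{dc3} or the linearized projections of ENFORCE~\cite{enforce}. The depth of such a layer must be chosen, which makes an explicit convergence rate valuable.

\name~\cite{hnpp} corrects the output by damped linearized steps. Its main guarantee \cite[Theorem~2]{hnpp} is that the squared violation decays exponentially once the damping exceeds half the smoothness constant. SnareNet~\cite{snarenet} uses the same step and interprets it as preconditioned gradient descent, obtaining an exponential rate for linear constraints of full row rank and a sublinear rate for convex ones. Goertzen, Bae, and Azizan~\cite{screened} extend the \name\ rate to steps that omit some satisfied constraints. For general preconditioners, sharp rates are available under strong convexity~\cite{uv}, which is not assumed here.

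The proof in~\cite{hnpp} follows Polyak's scheme~\cite{polyak,karimi}: show that one step gains a fixed multiple of the squared gradient norm, then apply the Polyak--\L ojasiewicz (P\L) condition. Nearly all the work is in the first part. There, the gain is expressed through the inverse of the damped Gram matrix, and the residual is rotated into an eigenbasis. A substitution and a concavity argument bound each coefficient, after which the gradient norm is reassembled. Passing to the preconditioned form shortens these formulas, but an estimate made eigenvalue by eigenvalue still rests on the spectral theorem.\footnote{Our comparison is with the proof in~\cite{hnpp} and this rewriting of it. We have not examined the appendix in which~\cite{screened} proves its extension.}

We keep Polyak's scheme and replace the spectral computation with three short displays. The ideas behind them are classical. We start from the normal equation of Levenberg and Marquardt~\cite{levenberg,marquardt}. Our bound on the gradient is a form of the inequality of Diaz and Metcalf~\cite{diaz} and Rennie~\cite{rennie}, and placing two weights at the ends of an interval is the chord argument known from proofs of Kantorovich's inequality~\cite{nakamura}. None of these results is assumed, since every estimate we need is derived below. This note provides:
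\begin{enumerate}
    \item A self-contained proof of \cite[Theorem~2]{hnpp} at full strength. It needs no eigenvalues, no change of basis, no minimization over an interval, and no comparison between the smoothness and P\L\ constants.

    \item A verification that the same proof covers the screened steps of~\cite{screened}, as well as hypotheses imposed only on the initial sublevel set.
\end{enumerate}

\section{Problem Formulation}\label{sec:problem}
Fix a network input, and let $y_0\in\mathbb{R}^n$ be the uncorrected output. A point $y$ is feasible if
\[
b^l\le c(y)\le b^u,
\]
where $c:\mathbb{R}^n\to\mathbb{R}^m$ is differentiable with Jacobian $J_c$, and the bounds satisfy $b^l\le b^u$. A row with $b_i^l=b_i^u$ is an equality constraint. All vector norms are Euclidean. With $\relu(t)=\max(0,t)$ acting on each entry, the residual and the violation energy are
\begin{align*}
r(y)&:=\relu\bigl(c(y)-b^u\bigr)-\relu\bigl(b^l-c(y)\bigr),\\
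V(y)&:=\tfrac12\|r(y)\|^2.
\end{align*}
At most one of the two terms of $r_i$ is nonzero, so $r_i^2$ is the sum of their squares. Since $\frac12\relu(t)^2$ has derivative $\relu(t)$, it follows that
\begin{equation}\label{eq:grad}
\nabla V(y)=J_c(y)^\top r(y).
\end{equation}

\section{Constraint Enforcement Methodology}\label{sec:method}
\subsection{Correction via Damped Steps}
For a damping parameter $\varepsilon>0$ and $J_k:=J_c(y_k)$, the \name\ iteration is
\begin{equation}\label{eq:update}
\begin{split}
y_{k+1}&=y_k-d_k,\\
d_k&:=J_k^\top(J_kJ_k^\top+\varepsilon I)^{-1}r(y_k).
\end{split}
\end{equation}
The matrix $J_kJ_k^\top+\varepsilon I$ is positive definite, so the step is defined whatever the rank of $J_k$.

\subsection{Characterization via the Normal Equation}
Let $w=(J_kJ_k^\top+\varepsilon I)^{-1}r(y_k)$, so that $d_k=J_k^\top w$ and $r(y_k)=\varepsilon w+J_kd_k$. Multiplying the last identity by $J_k^\top$ and using~\eqref{eq:grad} gives
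\begin{equation}\label{eq:normal}
\nabla V(y_k)=\varepsilon d_k+J_k^\top J_kd_k.
\end{equation}
This is the only property of the step that we use. Because it expresses the gradient through the step, no matrix inverse appears in the estimates that follow.

\section{Convergence Guarantees}\label{sec:convergence}
We adopt the three assumptions of~\cite{hnpp}. Two of them are used through standard facts of calculus, whose proofs we include.

\begin{assumption}\label{as:smooth}
(Smoothness) The map $\nabla V$ is $L$-Lipschitz.
\end{assumption}

\begin{lemma}\label{lem:descent}
If $\nabla V$ is $L$-Lipschitz on the segment from $y$ to $y-d$, then
\[
V(y)-V(y-d)\ge\nabla V(y)^\top d-\tfrac L2\|d\|^2.
\]
\end{lemma}

\begin{proof}
The left side is $\int_0^1\nabla V(y-td)^\top d\,\mathrm{d}t$, and the integrand is at least $\nabla V(y)^\top d-Lt\|d\|^2$.
\end{proof}

\begin{assumption}\label{as:PL}
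(P\L\ Condition) The energy $V$ attains its minimum value $V^\star$, and there is $\mu>0$ such that, for all $y$,
\[
\|\nabla V(y)\|^2\ge2\mu\bigl(V(y)-V^\star\bigr).
\]
\end{assumption}

\begin{assumption}\label{as:lip}
(Lipschitz Constraints) The map $c$ is $G$-Lipschitz.
\end{assumption}

\begin{lemma}\label{lem:jac}
Under Assumption~\ref{as:lip}, each $J=J_c(y)$ satisfies $\|Jv\|\le G\|v\|$ and $\|J^\top w\|\le G\|w\|$ for all $v$ and $w$.
\end{lemma}

\begin{proof}
The vector $Jv$ is the limit as $t\to0$ of the quotients $(c(y+tv)-c(y))/t$, each of norm at most $G\|v\|$. By Cauchy--Schwarz, $\|J^\top w\|^2=w^\top J(J^\top w)\le G\|w\|\,\|J^\top w\|$, which gives the second bound.
\end{proof}

The next statement is \cite[Theorem~2]{hnpp}. The constant $\gamma$ is denoted there by $c(\varepsilon)$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:smooth}--\ref{as:lip} hold and let $\varepsilon>L/2$. Put $\beta:=\varepsilon+G^2$ and
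\begin{equation}\label{eq:gamma}
\gamma:=\min\left\{\frac{\varepsilon-L/2}{\varepsilon^2},\;
\frac{\beta-L/2}{\beta^2}\right\}.
\end{equation}
Then $\gamma>0$, and the iterates~\eqref{eq:update} satisfy
\begin{equation}\label{eq:rate}
V(y_{k+1})-V^\star\le(1-2\mu\gamma)\bigl(V(y_k)-V^\star\bigr).
\end{equation}
When the feasible set is nonempty, $V^\star=0$ and
\begin{equation}\label{eq:decay}
V(y_k)\le(1-2\mu\gamma)^kV(y_0),
\end{equation}
and the violation energy tends to zero exponentially.
\end{theorem}

\begin{proof}
We have $\gamma>0$ because $\beta\ge\varepsilon>L/2$. Fix $k$ and write $J=J_k$, $d=d_k$, and $g=\nabla V(y_k)$. Since $\|Jd\|\le G\|d\|$, there are $p,q\ge0$ with
\[
\|d\|^2=p+q,\qquad\|Jd\|^2=G^2q.
\]
By~\eqref{eq:normal}, $g=\varepsilon d+J^\top Jd$. Taking the inner product with $d$ gives
\begin{equation}\label{eq:first}
g^\top d=\varepsilon\|d\|^2+\|Jd\|^2=\varepsilon p+\beta q.
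\end{equation}
Squaring instead, and using $\|J^\top Jd\|\le G\|Jd\|$, gives
\begin{equation}\label{eq:second}
\begin{split}
\|g\|^2&=\varepsilon^2\|d\|^2+2\varepsilon\|Jd\|^2+\|J^\top Jd\|^2\\
&\le\varepsilon^2(p+q)+2\varepsilon G^2q+G^4q\\
&=\varepsilon^2p+\beta^2q.
\end{split}
\end{equation}
Now apply Lemma~\ref{lem:descent} with~\eqref{eq:first}, then~\eqref{eq:gamma}, then~\eqref{eq:second}:
\begin{equation}\label{eq:chain}
\begin{split}
V(y_k)-V(y_{k+1})&\ge\bigl(\varepsilon-\tfrac L2\bigr)p+\bigl(\beta-\tfrac L2\bigr)q\\
&\ge\gamma\bigl(\varepsilon^2p+\beta^2q\bigr)\ge\gamma\|g\|^2.
\end{split}
\end{equation}
Assumption~\ref{as:PL} turns this into~\eqref{eq:rate}.

If a feasible point exists, then $V^\star=0$, as $V\ge0$ vanishes there. When $V(y_0)=0$, \eqref{eq:rate} keeps every $V(y_k)$ at zero. Otherwise, \eqref{eq:rate} with $k=0$ forces $1-2\mu\gamma\ge0$. This factor thus lies in $[0,1)$, and~\eqref{eq:decay} follows by induction.
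\end{proof}

The same proof applies in two wider settings. Neither is needed for Theorem~\ref{thm:main}.

\emph{Screened steps.} In~\cite{screened}, $J_k$ and $r(y_k)$ are replaced by $P_kJ_k$ and $P_kr(y_k)$, where $P_k$ deletes some rows whose residual is zero. The deletion leaves $J_k^\top r(y_k)$ unchanged and preserves the bounds of Lemma~\ref{lem:jac}. Hence~\eqref{eq:normal} and the proof above hold with $P_kJ_k$ in place of $J_k$. This recovers the rate in \cite[Section~4]{screened}.

\emph{Local hypotheses.} It is remarked in~\cite{hnpp} that smoothness is needed only on $S=\{y:V(y)\le V(y_0)\}$. Suppose that $\nabla V$ is $L$-Lipschitz on each segment contained in $S$, and that the P\L\ inequality and the bounds of Lemma~\ref{lem:jac} hold on $S$. No convexity of $S$ is required. It suffices to check that the whole segment from $y_k\in S$ to $y_{k+1}$ lies in $S$. Assume $d\ne0$ and let $\varphi(t)=V(y_k)-V(y_k-td)$. By~\eqref{eq:first}, $\varphi'(0)=g^\top d\ge\varepsilon\|d\|^2>0$, so $\varphi$ is positive for small $t>0$. If $\varphi$ vanished in $(0,1]$, it would have a first zero $\tau$ there. The segment up to $\tau$ would lie in $S$, and Lemma~\ref{lem:descent} would give
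\[
0=\varphi(\tau)\ge\tau\bigl(\varepsilon-\tfrac{L\tau}{2}\bigr)\|d\|^2>0,
\]
a contradiction. Thus $\varphi>0$ on $(0,1]$, and the proof of Theorem~\ref{thm:main} applies at every step.

\section{Analytical Validation}\label{sec:example}
A scalar example shows that the estimate can be exact. Take $c(y)=Gy$ with $G>0$ and $b^l=b^u=0$. Then $V(y)=\frac12G^2y^2$ and $L=\mu=G^2$. The iteration is $y_{k+1}=(\varepsilon/\beta)y_k$, so each step multiplies $V$ by $(\varepsilon/\beta)^2$. The factor in Theorem~\ref{thm:main} is
\[
1-2\mu\gamma=\max\left\{\Bigl(1-\frac{G^2}{\varepsilon}\Bigr)^2,\;
\Bigl(\frac{\varepsilon}{\beta}\Bigr)^2\right\}.
\]
The two agree exactly when $|\varepsilon^2-G^4|\le\varepsilon^2$, that is, when $\varepsilon\ge G^2/\sqrt2$. Here $p=0$, and throughout this range every inequality in~\eqref{eq:second} and~\eqref{eq:chain} is an equality.

\section{Conclusion}
The convergence rate of \name\ follows from its normal equation and two scalar quantities, $\|d_k\|^2$ and $\|J_kd_k\|^2$. The minimum in the rate constant arises from comparing the coefficients of $p$ and $q$ in~\eqref{eq:chain}, so the spectrum of the Gram matrix never has to be examined. A natural next question is how the constant changes when the linear solve is inexact and~\eqref{eq:normal} carries an error term.

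\end{document}
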